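\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dual}[2]{\langle #1 , #2 \rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An elementary convergence proof for a gradient-type algorithm \\
for constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Barbarosie, Lopes and Toader
for an algorithm which combines steepest descent on the objective function with
Newton's method on the equality constraints.
It is shown that the squared distance to the solution plus the norm of the
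constraints is reduced by a fixed factor at each iteration.
The argument consists in expanding a square and applying Taylor's formula.
The iteration map is never differentiated, and no eigenvalue, adapted norm or
fixed-point theorem is needed.
The hypotheses are those of the original theorem, and one ball of initial guesses
is obtained which serves for all sufficiently small step lengths.
\end{abstract}

Keywords: non-linear programming, equality constraints, local linear convergence,
Lyapunov function

\section{Introduction}

We give an elementary proof of the main theorem of Barbarosie, Lopes and Toader
\cite[Theorem~3]{BLT}.
That theorem asserts the linear convergence of a first-order method for equality
constrained minimization, near a point where the second-order sufficient
condition holds.

Section~\ref{sec: alg} recalls the method and contains the proof.
In \cite{BLT}, convergence is deduced from the spectrum of the Jacobian matrix of
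the iteration map.
Here we follow the usual proof for steepest descent on a strongly convex function,
which is to expand the squared distance from the new iterate to the solution.
The constraints add error terms to this expansion.
Those which the descent term does not absorb are small compared with the current
violation of the constraints, and the Newton correction removes almost all of that
violation.
It is therefore enough to add the violation to the squared distance.
The resulting function is a variant of a potential due to Bai and Mei \cite{BM18}.
Remark~\ref{rem: comparison} compares the three proofs.

Section~\ref{sec: conclusion} summarizes the outcome.
Standard definitions are recalled in Appendix~\ref{sec: constr}.

\section{The algorithm and its convergence}
\label{sec: alg}

We keep the notation of \cite{BLT}.
The objective function is $f:\RR^n\to\RR$, and the constraints are given by
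$g:\RR^n\to\RR^m$, with $m<n$.
We write $Dg$ for the Jacobian matrix, $\nabla g$ for its transpose and $D^2f$ for
the Hessian matrix.
All vector norms are Euclidean, matrices carry the induced norm, and
$\bar B_r(x)$ is the closed ball of centre $x$ and radius $r$.

\subsection{The gradient algorithm for equality constraints}

The problem to be solved is
\[
\min_{x\in\M} f(x), \qquad \M=\{x\in\RR^n :\ g(x)=0\}. \tag{$\mathcal P$}
\]
Given a step length $\eta>0$, the algorithm moves from a point $x$ to $x+\delta$, where
\begin{equation}\label{eq: step}
\delta=-\eta\,\nabla f(x)-\nabla g(x)\,\lambda
\end{equation}
and $\lambda\in\RR^m$ is chosen so that the linearized constraints hold:
\begin{equation}\label{eq: newton}
g(x)+Dg(x)\,\delta=0 .
\end{equation}
In view of \eqref{eq: step}, this condition is the linear system
\begin{equation}\label{eq: lambda}
Dg(x)\,\nabla g(x)\,\lambda=g(x)-\eta\,Dg(x)\,\nabla f(x),
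\end{equation}
which has exactly one solution when $Dg(x)$ has rank $m$.
Starting from $x^{(0)}$, the iterates are thus
\begin{equation}\label{eq: iterate}
x^{(k+1)}=x^{(k)}-\eta\,\nabla f(x^{(k)})-\nabla g(x^{(k)})\,\lambda^{(k)},
\quad k\in\NN_0,
\end{equation}
where $\lambda^{(k)}$ solves \eqref{eq: lambda} at $x=x^{(k)}$.

\begin{remark}
The method was used for shape optimization in \cite{Bar03}.
The increment $\delta$ minimizes
$\dual{\nabla f(x)}{\delta}+\frac1{2\eta}\|\delta\|^2$ subject to \eqref{eq: newton}.
Hence \eqref{eq: iterate} is also a form of the classical linearization method, whose
convergence theory is treated in \cite{PD78} and \cite{Pol87}, and it is the
first-order sequential quadratic programming method of \cite{BM18}.
Continuous-time versions are studied in \cite{Yam80} and \cite{FAD20};
see \cite[Section~2]{GF26} for the history of this family of methods.
Local linear rates for related but different iterations are obtained in
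\cite{SCGS24} and \cite{CGR26}.
\end{remark}

\subsection{Convergence results}

The following is \cite[Theorem~3]{BLT}, with the rate and the order of the
quantifiers made explicit.

\begin{theorem}\label{th: convergence}
Suppose that $f$ and $g$ are of class $C^2$, that $x^\ast\in\M$ is a regular point
at which the KKT conditions \eqref{eq: kkt} hold with multiplier $\lambda^\ast$, and that
\[
H^\ast=D^2f(x^\ast)+\sum_{i=1}^m\lambda_i^\ast\,D^2g_i(x^\ast)
\]
is positive definite on $\T_{x^\ast}=\ker Dg(x^\ast)$.
Fix $\mu>0$ such that $\dual{H^\ast\tau}{\tau}\ge\mu\|\tau\|^2$ for all
$\tau\in\T_{x^\ast}$, and put
\[
V(x)=\|x-x^\ast\|^2+\|g(x)\| .
\]
Then there are $r>0$ and $0<\eta_0<1/\mu$ such that, for every
$x^{(0)}\in\bar B_r(x^\ast)$ and every $0<\eta\le\eta_0$, the iterates
\eqref{eq: iterate} are well defined and satisfy
\begin{equation}\label{eq: decay}
V(x^{(k+1)})\le(1-\mu\eta)\,V(x^{(k)}),\quad k\in\NN_0 .
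\end{equation}
In particular, they converge linearly to $x^\ast$:
\[
\|x^{(k)}-x^\ast\|\le V(x^{(0)})^{1/2}\,(1-\mu\eta)^{k/2}.
\]
\end{theorem}

The hypothesis on $H^\ast$ concerns tangent vectors only.
We first extend it to all vectors, by a variant of a classical lemma on quadratic
forms (see \cite{Deb52}).

\begin{lemma}\label{lem: form}
There is a constant $c$ such that
\[
\dual{H^\ast x}{x}\ge\mu\|x\|^2-c\,\|x\|\,\|Dg(x^\ast)\,x\|
\quad\text{for all } x\in\RR^n .
\]
\end{lemma}

\begin{proof}[\bf\textit{Proof}]
Write $x=\tau+w$ with $\tau\in\T_{x^\ast}$ and $w\perp\T_{x^\ast}$.
The symmetric matrix $A=H^\ast-\mu I$ satisfies
\[
\dual{Ax}{x}=\dual{A\tau}{\tau}+\dual{A(x+\tau)}{w}\ge-2\,\|A\|\,\|x\|\,\|w\| .
\]
As $Dg(x^\ast)$ is injective on the orthogonal complement of its kernel,
$\|w\|$ is at most a constant times $\|Dg(x^\ast)\,w\|=\|Dg(x^\ast)\,x\|$.
\end{proof}

\begin{proof}[\bf\textit{Proof of Theorem~\ref{th: convergence}}]
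Take $x^\ast$ as the origin.
Replacing $f$ by $f+\dual{\lambda^\ast}{g}$ turns the solution $\lambda$ of
\eqref{eq: lambda} into $\lambda-\eta\lambda^\ast$ and leaves $\delta$ unchanged.
We may therefore assume that $\nabla f(0)=0$ and $D^2f(0)=H^\ast$.
Fix a closed ball $B$ centred at $0$ on which $Dg$ has rank $m$ and
$\|\nabla f(x)-H^\ast x\|\le\frac\mu4\|x\|$.
Consider one step from $x\in B$, with $0<\eta\le1$, and put
\[
s=\eta\,\|x\|+\|g(x)\| .
\]
The constants implied by the symbol $O$ below depend neither on $x$ nor on $\eta$.

\smallskip
\emph{Size of the step.}
On $B$, the inverse of $Dg\,\nabla g$ is bounded and $\nabla f(x)=O(\|x\|)$.
So \eqref{eq: lambda} gives $\lambda=O(s)$, and then \eqref{eq: step} gives
$\delta=O(s)$.
By \eqref{eq: newton} and Taylor's formula, $g(x+\delta)=O(\|\delta\|^2)$. Hence
\begin{equation}\label{eq: square}
V(x+\delta)=\|x\|^2+2\,\dual{x}{\delta}+O(s^2).
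\end{equation}

\emph{Direction of the step.}
Since $g(0)=0$, Taylor's formula shows that $Dg(0)\,x$ and $Dg(x)\,x$ both equal
$g(x)+O(\|x\|^2)$, so both are $O(V(x))$.
Lemma~\ref{lem: form} and the choice of $B$ now give
\begin{equation}\label{eq: gradient}
\dual{x}{\nabla f(x)}\ge\tfrac34\,\mu\,\|x\|^2-O\bigl(\|x\|\,V(x)\bigr).
\end{equation}
As $\eta\|x\|\le s$ and $\lambda=O(s)$, it follows that
\begin{equation}\label{eq: inner}
\dual{x}{\delta}=-\eta\,\dual{x}{\nabla f(x)}-\dual{Dg(x)\,x}{\lambda}
\le-\tfrac34\,\mu\eta\,\|x\|^2+O\bigl(s\,V(x)\bigr).
\end{equation}

\emph{Conclusion.}
Multiplying out and using $g(x)=O(\|x\|)$, we find
\[
s^2+s\,V(x)=\eta^2\|x\|^2+\eta\,\|x\|^3+O\bigl(\|x\|\,\|g(x)\|\bigr).
\]
Thus \eqref{eq: square} and \eqref{eq: inner} yield, for some $C>0$ independent of
$x$ and $\eta$,
\begin{equation}\label{eq: main}
V(x+\delta)\le\Bigl[1-\tfrac32\,\mu\eta+C\eta\,\bigl(\eta+\|x\|\bigr)\Bigr]\,\|x\|^2
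+\Bigl[C\,\|x\|\Bigr]\,\|g(x)\| .
\end{equation}
Choose $0<\eta_0\le1$ so small that $\bar B_{\eta_0}(0)\subset B$,
$4C\eta_0\le\mu$ and $(C+\mu)\,\eta_0\le1$.
If $\|x\|\le\eta_0$ and $\eta\le\eta_0$, both square brackets in \eqref{eq: main}
are at most $1-\mu\eta$, whence $V(x+\delta)\le(1-\mu\eta)\,V(x)$.
The set $\{V\le\eta_0^2\}$ lies in $\bar B_{\eta_0}(0)$, so iterates starting in this
set remain in it and satisfy \eqref{eq: decay}.
It contains a ball $\bar B_r(0)$, because $V$ is continuous and $V(0)=0$.
\end{proof}

The theorem is now proved; the remarks below are complements.

\begin{remark}\label{rem: quotient}
Linear convergence is understood above as in \cite[Remark~20]{BLT}: the error is
$O(L^k)$ for some $0<L<1$.
The stricter version, in which each error is bounded by a fixed fraction of the
preceding one, follows by keeping a term that was discarded in \eqref{eq: inner}.
In the notation of the proof, \eqref{eq: newton} and \eqref{eq: step} give
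\[
\dual{g(x)}{\lambda}=-\dual{\delta}{\nabla g(x)\,\lambda}
=\|\delta\|^2+\eta\,\dual{\delta}{\nabla f(x)},
\]
and $\dual{Dg(x)\,x}{\lambda}$ differs from this quantity by $O(\|x\|^3)$.
Moreover, $V(x)=\|x\|^2+O(\|\delta\|)$ by \eqref{eq: newton}.
From \eqref{eq: gradient} and the equality in \eqref{eq: inner} we obtain,
for some constant $C_1>0$,
\[
\begin{aligned}
\|x+\delta\|^2
&\le\bigl(1-\tfrac32\mu\eta\bigr)\|x\|^2-\|\delta\|^2
+2C_1\eta\,\|x\|\,\|\delta\|+C_1\|x\|^3\\
&\le\bigl(1-\tfrac32\mu\eta+C_1^2\eta^2+C_1\|x\|\bigr)\,\|x\|^2 .
\end{aligned}
\]
Let $\eta\le\min\{\eta_0,\ \mu/(4C_1^2)\}$.
By Theorem~\ref{th: convergence}, $C_1\|x^{(k)}-x^\ast\|\le\mu\eta/4$ for all large
$k$, and for those $k$
\[
\|x^{(k+1)}-x^\ast\|\le\sqrt{1-\mu\eta}\;\|x^{(k)}-x^\ast\| .
\]
\end{remark}

\begin{remark}
On a ball independent of $\eta$, the term $\|g\|$ cannot be dropped from $V$.
In $\RR^2$, take $f(x)=-x_1$, $g(x)=\|x\|^2-1$ and $x^\ast=(1,0)$, so that
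$\lambda^\ast=\frac12$ and $H^\ast=I$.
For small $\varphi>0$, the point $x=\cos\varphi\,(\cos\varphi,\sin\varphi)$ is
close to $x^\ast$ and satisfies $\dual{x}{x-x^\ast}=0$.
As $\eta\to0$, the increment $\delta$ tends to a non-zero multiple of $x$.
Hence $\|x+\delta-x^\ast\|>\|x-x^\ast\|$ for all sufficiently small $\eta$.
\end{remark}

\begin{remark}\label{rem: comparison}
The proof in \cite{BLT} writes the algorithm as $x^{(k+1)}=S(x^{(k)})$ by means of
a variable projection matrix and a right inverse of $Dg$, and computes the matrix
$DS(x^\ast)$, which is in general not symmetric.
It then uses a lemma on the eigenvectors of the product of a projection and a
symmetric matrix, the eigenvalue analysis of steepest descent, the existence of a
norm which almost realizes the spectral radius, and Banach's theorem.
None of these steps is needed above; from that proof we have kept only the passage
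from $f$ to the Lagrangian.
The norm and the ball produced by the spectral argument depend on $\eta$,
whereas $V$ and $r$ do not.

The idea of adding the first power of a measure of infeasibility to a squared
distance is taken from Bai and Mei \cite[Theorem~1]{BM18}.
Their potential is $\|P(x-x^\ast)\|^2+\sigma\,\|(I-P)(x-x^\ast)\|$, where $P$ is the
orthogonal projection onto $\T_{x^\ast}$ and $\sigma$ is a small weight.
They assume Lipschitz continuous Hessians and treat one particular step length, for
which they obtain a rate in terms of the condition number of $H^\ast$ on $\T_{x^\ast}$.
Their proof estimates the tangential and normal components separately, using
perturbation bounds for projections and an expansion of the Riemannian gradient
off the manifold $\M$.
We measure infeasibility by $\|g\|$ instead, as is done in exact penalty functions
(see \cite{Han77}).
This is the quantity which \eqref{eq: newton} controls directly: after one step it is
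$O(\|\delta\|^2)$, like the last term in the expansion of the square.
As a result, no projections have to be compared and no weight has to be tuned.
\end{remark}

\section{Conclusions}
\label{sec: conclusion}

The convergence theorem of \cite{BLT} has been derived, under its original
hypotheses, from the single inequality \eqref{eq: main}.
The same inequality gives $\|g(x^{(k)})\|\le(1-\mu\eta)^k\,V(x^{(0)})$, which is the
faster decay of the constraints observed in \cite[Remark~20]{BLT}.
Since $V$ does not involve $\eta$, the step length may also change from one iteration
to the next: for $0<\eta^{(j)}\le\eta_0$ one has
$V(x^{(k)})\le V(x^{(0)})\prod_{j<k}(1-\mu\eta^{(j)})$, so the iterates converge
to $x^\ast$ whenever $\sum_j\eta^{(j)}=\infty$.

Like the theorem itself, the argument concerns sufficiently small step lengths.
It does not identify the largest admissible one, for which the spectral approach
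remains the appropriate tool.

\appendix

\section{Background on equality constraints}
\label{sec: constr}

\begin{definition}
A point $x^\ast\in\M$ is \emph{regular} when $Dg(x^\ast)$ has rank $m$.
The \emph{tangent subspace} at such a point is $\T_{x^\ast}=\ker Dg(x^\ast)$.
The \emph{KKT conditions} hold at $x^\ast$, with multiplier $\lambda^\ast\in\RR^m$, when
\begin{equation}\label{eq: kkt}
\nabla f(x^\ast)+\nabla g(x^\ast)\,\lambda^\ast=0,\qquad g(x^\ast)=0 .
\end{equation}
\end{definition}

Taylor's formula is used in the following form.
As $g$ is of class $C^2$, for each bounded set there is a constant $K$ such that
\[
\|g(z)-g(y)-Dg(y)\,(z-y)\|\le K\,\|z-y\|^2
\]
for all $y$ and $z$ in that set.
In the proof of Theorem~\ref{th: convergence}, the pair $(y,z)$ is $(x,x+\delta)$,
$(0,x)$ or $(x,0)$.
These points stay in one bounded set, since $x\in B$, $\eta\le1$ and $\delta=O(s)$.

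\end{document}
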